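\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\bar{\mathcal X}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Search}{\mathbf{Search}}

\title{A near-tight volumetric lower bound for noisy, convex, zeroth-order optimisation on high-dimensional black-box domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carpentier adapted the center of gravity method to $n$ noisy evaluations of a bounded convex function in dimension $d$, and obtained a regret of order $d^2/\sqrt n$ up to logarithms. With exact gradients, this method needs only $O(k)$ cuts when the minimisers fill a fraction $e^{-k}$ of the domain. We ask how far the noisy bound can be improved in the same direction. Our learners are given the barycenter and covariance of the domain, and otherwise see it only through their queries. For $k\geq 4$ and $d$ larger than a constant multiple of $n$, we construct instances on which every such learner has regret at least of order $\min(1,k^2/\sqrt n)$ with constant probability. We also give an algorithm that attains this rate in every dimension, up to a power of $\log(nd)$. So $d$ can be replaced by $k$, but the exponent $2$ is then optimal, although it is not optimal for rates expressed in $d$. A separate example shows that the first cut of Carpentier's method can already cause a regret of order $\min(1,d^2/\sqrt n)$.
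\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be a compact convex set with non-empty interior, and let $f:\X\to[0,1]$ be convex and Borel, with infimum $f^*$. A learner makes $n$ sequential queries. A query $x_t\in\X$ returns $y_t\in[0,1]$, whose expectation given $x_t$ and the past is $f(x_t)$. Following the convention of Carpentier~\cite{carp}, we set $f=+\infty$ outside $\X$, and a query there returns $+\infty$. The learner finally outputs a point $\hat x$.

For $k\geq1$, we compare $f(\hat x)$ with the quantile
$$q_k=\min\big\{q:\ \vol(\{x\in\X: f(x)\leq q\})\geq e^{-k}\vol(\X)\big\}.$$
If the minimisers fill a fraction $e^{-k}$ of $\X$, then $q_k=f^*$, and $f(\hat x)-q_k$ is the usual simple regret. In general, shrinking $\X$ towards a near-minimiser shows that $q_k\leq f^*+e^{-k/d}$. The usual problem therefore corresponds to $k$ of order $d\log n$.

We treat the domain as a \emph{black box}. The learner is given $n,d,k$, and the barycenter and covariance matrix of the uniform law on $\X$. Anything else that it learns about $\X$ comes from the answers to its $n$ queries. In~\cite{carp} the domain is fully known. Our upper bound holds a fortiori in that case, but our main lower bound uses the black-box restriction.

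The parameter $k$ is the natural one for the center of gravity method~\cite{levin,newman}. With exact gradients, each cut removes a constant fraction of the volume~\cite{grunbaum}, so a point with value at most $q_k$ is visited after $O(k)$ cuts, whatever the dimension. Carpentier~\cite{carp} showed how to make such cuts from noisy values, and obtained the simple regret $d^2/\sqrt n$ (we omit logarithms in this paragraph). Her proof also counts the cuts through a volume ratio, but the cost of each cut is polynomial in $d$. The exponent $2$ is now known not to be optimal in terms of the dimension. Fokkema et al.~\cite{fokkema} obtain $d^{3/2}/\sqrt n$, building on~\cite{lg}, and Obozov et al.~\cite{obozov} obtain $d^{1+1/(2\sqrt2)}/\sqrt n\approx d^{1.354}/\sqrt n$ on every known convex body. The classical lower bound $d/\sqrt n$~\cite{dani,shamir} was raised to $d^{5/4}/\sqrt n$, for large $n$, by Rajaraman and Han~\cite{rh}. See~\cite{book} for a survey of the earlier work. These results do not say how the rate depends on the volume of the near-optimal set. One might expect the same rate as in dimension $k$.

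We show that this is false on black-box domains, and that the right exponent in terms of volume is $2$. Below, $c,C>0$ are absolute constants.
\begin{itemize}
\item If $k\geq4$ and $d\geq Cn$, then for every learner there is an instance whose minimisers fill at least a fraction $e^{-k}$ of the domain, and on which the simple regret is at least $c\min(1,k^2/\sqrt n)$ with probability at least $c$ (Theorem~\ref{thm:lower}). This is our main result.
\item For all $n,d$ and $k\geq 1$, there is an algorithm such that $f(\hat x)-q_k$ is at most $k\min(k,\sqrt d)/\sqrt n$ with high probability, up to a power of $\log(nd)$ (Theorem~\ref{thm:upper}). The lower bound is therefore tight up to such factors.
\item In large dimension, the algorithm of~\cite{carp}, with its search for a cutting point capped at the length used in its analysis, has regret at least $c\min(1,d^2/\sqrt n)$ with probability at least $c$ on a fully known cone (Proposition~\ref{prop:cone}). So a better analysis of that algorithm cannot lower its exponent.
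\end{itemize}

The main construction places the volume of the domain near the corners of a randomly rotated cube, where $n$ queries cannot find it. Hiding volume from a membership oracle is an old idea~\cite{elekes,bf,rv}. We use it to give the domain an exponential tail in a secret direction, without leaving any trace of this direction in the covariance. Quantile benchmarks are familiar from prediction with expert advice~\cite{cfh}. The matching algorithm combines a random embedding~\cite{wang,cartis} with a Newton-type method~\cite{lg,fokkema}. To reach the exponent $2$, its analysis must charge for curvature in only $O(k)$ of the roughly $k^2$ directions of the embedding.

Section~\ref{sec:prel} collects notations and tools, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:alg} contains the algorithm. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminary results and notations}\label{sec:prel}

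The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbb B_2(r)$ for the centered Euclidean ball of radius $r$, $P_V$ for the orthogonal projection on a subspace $V$, and $G$ for a standard Gaussian vector of the appropriate dimension. For a convex set $\mathcal K$ with $0$ in its interior, $\|x\|_{\mathcal K}=\inf\{s>0:x\in s\mathcal K\}$ is its gauge. A law is isotropic if it has mean $0$ and covariance $I$, and a convex body is isotropic if its uniform law is. After an affine change of variables, which the learner knows, we may assume that $\X$ is isotropic.

\subsection{Results on large convex subsets}

We use the following known results.

\begin{proposition}\label{prop:known}
Let $X$ be uniform on an isotropic convex body $\mathcal K\subset\R^d$.
\begin{enumerate}
\item[(i)] \cite{kls} We have $\mathbb B_2(1)\subset\mathcal K$.
\item[(ii)] \cite{borell} For every unit vector $u$, $\E\exp(c|\langle X,u\rangle|)\leq2$.
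\item[(iii)] \cite{kl} Every isotropic log-concave density in dimension $j$ is bounded by $C^j$. This applies to the $j$-dimensional marginals of $X$.
\item[(iv)] \cite[Theorem 1.5 and Corollary 1.6]{bk} We have $\E\|G\|_{\mathcal K}\leq C\log(2d)$.
\end{enumerate}
\end{proposition}

They imply that a convex subset of relative volume $e^{-k}$ lies at distance $O(k)$ from the origin, and is thin in only $O(k)$ directions.

\begin{lemma}\label{lem:shape}
Let $\X$ be isotropic, let $k\geq 1$, and let $\mathcal S\subset\X$ be convex, with barycenter $b$ and $\vol(\mathcal S)\geq e^{-k}\vol(\X)$. Then $\|b\|_2\leq Ck$, and there is a linear subspace $\mathcal E\ni b$ of dimension at most $2k$ such that
$$\E\|P_{\mathcal E^\perp}G\|_{\mathcal S-b}\leq C\log(2d).$$
\end{lemma}

\subsection{Results on smoothed convex functions}

We need two standard Gaussian facts.
\begin{itemize}
\item[(G1)] For convex $g$, $\E g(x+\Sigma^{1/2}G)$ is non-decreasing in $\Sigma$ for the order $\preceq$. This is Jensen's inequality.
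\item[(G2)] If $N\geq0$ is convex and positively homogeneous, and $\E N(G)\leq\alpha$, then $N$ is $\sqrt{2\pi}\alpha$-Lipschitz, and $\Pb(N(G)\geq\alpha+t)\leq e^{-t^2/(4\pi\alpha^2)}$ for $t\geq0$. Indeed, each subgradient $v$ satisfies $N\geq\langle v,\cdot\rangle_+$, so $\|v\|_2\leq\sqrt{2\pi}\alpha$, and Gaussian concentration applies.
\end{itemize}

The next lemma says how the gradient and Hessian of a smoothed convex function bound it from below. For $\Pi=I$ it is a version of the quadratic surrogate inequality of~\cite{lg,fokkema}. We allow the comparison point to keep part of the smoothing, so that the error $\tr(H)$ is reduced to $\tr(\Pi H)$.

\begin{lemma}\label{lem:smooth}
Let $g:\R^m\to\R$ be convex and $L$-Lipschitz. Write $F(v)=\E g(v+G)$ and $H=\nabla^2F(0)$. Let $0\preceq\Pi\preceq I$, $\ell\geq1$, $0<\lambda\leq1/2$ and $\lambda\|z\|_2\leq\sqrt2/\ell$. Then
$$\E g(z+(I-\Pi)G)\geq F(0)+\langle\nabla F(0),z\rangle+\frac\lambda4z^\top Hz-2\tr(\Pi H)-6L2^{-\ell}(m+\|z\|_2^2).$$
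\end{lemma}

\section{Lower bounds}\label{sec:lower}

In a direction with Gaussian tails, the best fraction $e^{-k}$ of the domain starts at distance of order $\sqrt k$ from the barycenter. With exponential tails, it starts at distance of order $k$. We build a domain with an exponential tail in one secret direction $\theta$ of a space of dimension about $k^2$. The learner can then reach the quantile only by estimating $\theta$. The difficulty is that both the covariance and the noiseless answers $+\infty$ could reveal $\theta$. Part 1 deals with these answers, and Part 2 with the covariance.

\subsection{Part 1: hiding volume in a rotated cube}

For an integer $D\geq1$ and $t\in[0,D/8]$, define
$$\mathcal V(s)=\vol\big([-1,1]^D\cap\mathbb B_2(s\sqrt D)\big),\qquad\psi(t)=-\log\mathcal V(1/4-t/D).$$

\begin{lemma}\label{lem:cube}
\begin{enumerate}
\item[(i)] All slopes of $\psi$ on $[0,D/8]$ lie in $[1/2,8]$.
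\item[(ii)] If $O$ is a uniformly random orthogonal matrix and $\|w\|_2>\sqrt D/8$, then $\Pb(\|Ow\|_\infty\leq1)\leq2e^{-cD}$.
\end{enumerate}
\end{lemma}

So the radius of the ball has a strong effect on the volume, while a learner that does not know the rotation cannot find a point at which this radius matters.

\subsection{Part 2: the hard domains}

Let $k\geq4$, $m=\lceil k^2\rceil$, $r=4\sqrt m$ and $D=d-m\geq400m$. Write points of $\R^d$ as $(v,w)\in\R^m\times\R^D$. For a unit vector $\theta\in\R^m$ and $a\in[1/32,32]$, let
$$\phi_\theta(v)=a|\langle\theta,v\rangle|+\|P_{\theta^\perp}v\|_2^2.$$
For a $D\times D$ orthogonal matrix $O$, define the symmetric convex body
$$\X_{\theta,O}=\Big\{(v,w):\ \|v\|_2\leq r,\quad\|Ow\|_\infty\leq1,\quad\frac{\|w\|_2}{\sqrt D}+\frac{\phi_\theta(v)}D\leq\frac14\Big\}.$$
On $\mathbb B_2(r)$ we have $\phi_\theta\leq48m\leq D/8$. So the third constraint, which is the only one that involves $\theta$, is implied by the first whenever $\|w\|_2\leq\sqrt D/8$.

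\begin{lemma}\label{lem:body}
Let $\kappa=2^{-12}$. There is a value of $a$, depending only on $m$ and $D$, such that:
\begin{enumerate}
\item[(i)] all the bodies $\X_{\theta,O}$ have barycenter $0$ and the same covariance matrix;
\item[(ii)] the set $\{(v,w)\in\X_{\theta,O}:\langle\theta,v\rangle\geq\kappa r\}$ has volume at least $e^{-k}\vol(\X_{\theta,O})$.
\end{enumerate}
\end{lemma}

\subsection{Part 3: final lower bound}

On these domains we use Bernoulli observations and the convex functions
\begin{equation}\label{eq:hard}
f_\theta(v,w)=\frac12-\epsilon\min\Big(\frac{\langle\theta,v\rangle}r,\kappa\Big),\qquad0<\epsilon\leq\frac14.
\end{equation}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $n\geq1$, $k\geq4$ and $d\geq Cn$. For every learner for black-box domains, possibly randomised, there are a symmetric convex body $\X\subset\R^d$ and a convex $f:\X\to[0,1]$ with $q_k=f^*$ such that, with Bernoulli observations,
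$$\Pb\Big(f(\hat x)-f^*\geq c\min\Big(1,\frac{k^2}{\sqrt n}\Big)\Big)\geq c.$$
\end{theorem}

The proof is in Subsection~\ref{proof:lower}. The set of minimisers has non-empty interior, so these instances satisfy the assumption of an interior minimiser made in~\cite{carp}.

\subsection{Part 4: the noisy center of gravity method}

Say that a learner \emph{makes a local first cut after $N$ queries} if it behaves as follows on isotropic domains. It makes at most $N$ queries in $\mathbb B_2(1)$, and then selects $z\in\mathbb B_2(1)$ and a unit vector $u$, all by a rule that does not depend on the domain. It may then learn $\X$ and $f$ exactly, but its output must lie in $\mathbb B_2(1)\cup\{x:\langle u,x-z\rangle\leq0\}$.

\begin{proposition}\label{prop:cone}
Let $d\geq C$ and $N\geq1$. For every learner that makes a local first cut after $N$ queries, there are an isotropic circular cone and a convex function on it, with values in $[0,1]$ and an interior minimiser, such that, with Bernoulli observations,
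$$\Pb\big(f(\hat x)-f^*\geq c\min(1,d^{3/2}/\sqrt N)\big)\geq c.$$
\end{proposition}

Consider the algorithm of~\cite{carp}, with each call to its routine $\mathbf{FCP}$ capped at $M_{\mathbf{FCP}}$ recursions. By the analysis in~\cite{carp}, this cap changes nothing with high probability. The algorithm makes its first cut after $O(1+n/d)$ queries in $\mathbb B_2(1)$, and all its later cutting points lie in the half-space that it keeps. Its tuning is the same on all the instances in our proof, since these are rotations of each other. The proposition therefore gives the lower bound $c\min(1,d^2/\sqrt n)$.\footnote{No cut is made if the estimated gradient is zero. When the observations are fair coin flips, this has probability at most $1/2$, which only halves the constant $c_1$ in the proof.}

\section{Algorithm}\label{sec:alg}

We now match Theorem~\ref{thm:lower}. Let $\X$ be isotropic, $k\geq1$ and $\delta\in(0,1)$. Write $q=q_k$ and $\mathcal S=\{f\leq q\}$. The parameters of this section are unrelated to those of Section~\ref{sec:lower}. For a large absolute constant $C_0$, set
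$$\ell=\lceil C_0\log(2nd)\rceil,\quad J=\lceil\log(2/\delta)\rceil,\quad T=\Big\lfloor\frac n{J(2\ell+2)}\Big\rfloor,\quad m=\min(d,\lceil k^2\ell^3\rceil),$$
$$R=k\ell^3,\qquad\lambda=\frac1{R\ell},\qquad\epsilon=R\sqrt{\frac{m\ell^3}T},\qquad\eta=\frac\epsilon{m\ell^3}.$$
Note that $\eta\epsilon T=R^2$. If $T=0$ or $\epsilon>1/2$, the algorithm returns $0$. We assume from now on that this is not the case. Except in the final regret bound, the constants $c,C$ do not depend on $C_0$.

\subsection{Part 1: restricting to a random subspace}

If $m=d$, let $A=\ell^{-2}I$. Otherwise let $A=\ell^{-2}\Gamma$, where $\Gamma$ is a $d\times m$ matrix with independent $\mathcal N(0,1/m)$ entries.

\begin{lemma}\label{lem:embed}
With probability at least $9/10$ over $A$, we have $\|A\|_{\mathrm{op}}\leq10\sqrt d$ and $\E_G\|AG\|_{\X}\leq C/\ell$, and there are $u^*\in\R^m$ and a subspace $V\subset\R^m$ of codimension at most $2k$ such that
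$$\|u^*\|_2\leq Ck\ell^2,\qquad\Pb_G\big(A(u^*+2P_VG)\notin\mathcal S\big)\leq e^{-\ell}.$$
\end{lemma}

Running a general-purpose method in this subspace would not be enough, since the worst-case rate in dimension $m\approx k^2$ is at least $k^{5/2}/\sqrt n$ for large $n$~\cite{rh}. We will use the fact that smoothing along $V$ costs nothing at $u^*$.

\subsection{Part 2: extending the function}

We use the extension of~\cite{fokkema}, which is based on an idea of~\cite{mhammedi}. For $u\in\R^m$, let $\rho(u)=\max(1,\|Au\|_{\X})$. For $s\geq\rho(u)$, let
$$h(u,s)=sf\Big(\frac{Au}{(1+\epsilon)s}\Big)+\frac{s-1}\epsilon,\qquad h(u)=h(u,\rho(u)).$$

\begin{lemma}\label{lem:ext}
The function $u\mapsto h(u)$ is convex, and $h(u)\leq q+\epsilon$ whenever $Au\in\mathcal S$. Moreover $0\leq h(u,s)-h(u)\leq2(s-\rho(u))/\epsilon$. On the event of Lemma~\ref{lem:embed}, $h$ is $(2/\epsilon)$-Lipschitz.
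\end{lemma}

By Proposition~\ref{prop:known}(i), $\rho(u)$ lies in $[1,1+\|Au\|_2]$. For $s\geq1$, a query at $Au/s$ has a finite answer if and only if $s\geq\rho(u)$. So $\ell$ steps of bisection give $\hat\rho(u)$ such that
\begin{equation}\label{eq:bisect}
\rho(u)\leq\hat\rho(u)\leq\rho(u)+2^{-\ell}\|Au\|_2.
\end{equation}

\subsection{Part 3: final algorithm}

The routine $\Search$ maintains a Gaussian law $\mathcal N(\mu,BB^\top)$ on $\R^m$. Its update is a multiplicative form of the online Newton step of~\cite{lg,fokkema}, of the kind used in exponential natural evolution strategies~\cite{xnes}.

\begin{algorithm}[ht]
\caption{$\Search$}\label{alg:search}
\begin{algorithmic}[1]
\State Draw $A$. Set $\mu=0\in\R^m$ and $B=I$
\For{$t=1,\ldots,T$}
\State Draw $G\sim\mathcal N(0,I)$ and set $U=\mu+BG$
\State Compute $\omega_t=1/\hat\rho(\mu)$ and $s=\hat\rho(U)$
\State Query $x_t=AU/((1+\epsilon)s)$ and observe $y_t$
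\State Set $Y=\omega_t\big(sy_t+(s-1)/\epsilon\big)\mathbf 1\{\|G\|_2^2\leq m\ell,\ \omega_ts\leq3\}$ and $\Delta=\frac{\eta\lambda}2Y(GG^\top-I)$
\State Replace $(\mu,B)$ by $(\mu-\eta YBG,\ Be^{-\Delta/2})$
\EndFor
\State Let $\hat t\in\{1,\ldots,T\}$ minimise $\mathcal I_t=\big(5\sqrt T+\sum_{j\leq t}\omega_jy_j\big)/\sum_{j\leq t}\omega_j$
\State \textbf{return} $\sum_{j\leq\hat t}\omega_jx_j/\sum_{j\leq\hat t}\omega_j$
\end{algorithmic}
\end{algorithm}

The final algorithm runs $\Search$ independently $J$ times, queries each of the $J$ outputs $T$ times, and returns the output $\hat x$ with the smallest empirical mean. It makes at most $JT(2\ell+2)\leq n$ queries, including those of the bisections.

\begin{theorem}\label{thm:upper}
Let $n,d\geq1$, $k\geq1$ and $\delta\in(0,1)$. For every black-box convex body $\X\subset\R^d$ and every convex $f:\X\to[0,1]$, the algorithm returns $\hat x\in\X$ such that, with probability at least $1-\delta$,
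$$f(\hat x)-q_k\leq C\log^7(2nd)\log(2/\delta)\,\frac{k\min(k,\sqrt d)}{\sqrt n},$$
where $C$ is an absolute constant.
\end{theorem}

The proof is in Subsection~\ref{proof:upper}. Taking $k$ of order $d\log n$ recovers the rate $d^{3/2}/\sqrt n$ of~\cite{fokkema}, here on a black-box domain. Theorem~\ref{thm:lower} therefore shows that, within one model, reaching the best fraction $e^{-k}$ of a high-dimensional body is polynomially harder than optimising in dimension $k$.

The heavy tail in our construction is needed. Suppose that $\E\exp(c\langle X,u\rangle^2)\leq2$ for $X$ uniform on $\X$ and all unit $u$, as holds for balls and cubes. The proof of Lemma~\ref{lem:shape} then gives $\|b\|_2\leq C\sqrt k$. All the proofs go through with $m=\min(d,\lceil k\ell^3\rceil)$, and the rate becomes $k^{3/2}/\sqrt n$ up to logarithms.

We do not determine the optimal exponent of $k$ when the domain is fully known, or when $d$ is much smaller than $n$.

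\section{Proofs of the results in this paper}\label{sec:proofs}

We will use that the Kullback--Leibler divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $\frac{16}3(p-p')^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

Replace $n$ by $\max(n,256)$, and then $k$ by $\min(k,n^{1/4})$. This only increases the budget and the required volume of minimisers, and it leaves $\min(1,k^2/\sqrt n)$ unchanged. So we may assume that $4\leq k\leq n^{1/4}$. Then $m\leq2\sqrt n$, and $D\geq400m$ if $C$ is large.

Take the bodies of Lemma~\ref{lem:body} and the functions~\eqref{eq:hard}, with
$$\epsilon=\frac{\kappa m}{20\sqrt n}\leq\frac14.$$
By that lemma, $q_k=f^*=1/2-\epsilon\kappa$, and the learner receives the same barycenter and covariance on all instances. Draw $\theta$ uniformly in $\{\pm m^{-1/2}\}^m$, and $O$ uniformly and independently.

\paragraph{Step 1: The learner does not see the third constraint.} Consider the \emph{relaxed game}, in which a query returns a Bernoulli variable of mean $f_\theta(v,w)$ if $\|v\|_2\leq r$ and $\|Ow\|_\infty\leq1$, and $+\infty$ otherwise. Couple it with the true game by using the same random seeds. The two games coincide unless some query satisfies
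\begin{equation}\label{eq:bad}
\|w\|_2>\sqrt D/8\quad\text{and}\quad\|Ow\|_\infty\leq1.
\end{equation}
Fix the seed of the learner. Since answers lie in $\{0,1,+\infty\}$, there are fewer than $3^n$ points that it could ever query, and this list does not depend on $O$. By Lemma~\ref{lem:cube}(ii), the probability that one of them satisfies~\eqref{eq:bad} is at most $2\cdot3^ne^{-cD}$. This is at most $\kappa/10$ if $C$ is large.

\paragraph{Step 2: The relaxed game reveals little about $\theta$.} This step is the usual argument for linear functions, as in~\cite{shamir}. Let $\hat v$ be the first block of the output, replaced by $0$ if its norm exceeds $r$. Let $\Pb_\theta$ be the joint law, in the relaxed game, of $O$, the seed of the learner and the answers. Write $\theta^i$ for $\theta$ with its $i$-th sign flipped.

In this game, whether a query is feasible does not depend on $\theta$. At a feasible point, $|f_\theta-f_{\theta^i}|\leq2\epsilon|v_i|/(r\sqrt m)$. The chain rule therefore gives
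$$\sum_{i\leq m}\KL(\Pb_\theta,\Pb_{\theta^i})\leq\frac{16}3\cdot\frac{4n\epsilon^2}m\leq\frac{25n\epsilon^2}m.$$
For two laws $P,P'$ and a bounded variable $Z$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\leq\KL(P,P')$ give
$$|\E_PZ-\E_{P'}Z|^2\leq2(\E_PZ^2+\E_{P'}Z^2)\,\KL(P,P').$$
Apply this to $Z=\hat v_i$, and use Cauchy--Schwarz again over $(\theta,i)$:
$$\E\langle\theta,\hat v\rangle=\frac1{2^{m+1}}\sum_\theta\sum_{i\leq m}\theta_i(\E_\theta\hat v_i-\E_{\theta^i}\hat v_i)\leq\frac1{2\sqrt m}\cdot2r\cdot5\epsilon\sqrt{\frac nm}=\frac{\kappa r}4.$$

\paragraph{Step 3: Conclusion.} Let $p$ be the probability that $\langle\theta,\hat v\rangle<\kappa r/2$ in the relaxed game. Since $\langle\theta,\hat v\rangle\geq-r$, Step 2 gives $(1-p)\kappa/2-p\leq\kappa/4$, and so $p\geq\kappa/5$. By Step 1, the same event has probability at least $\kappa/10$ in the true game. On this event, either the output is infeasible and its regret is infinite, or its regret is at least
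$$\frac{\epsilon\kappa}2\geq\frac{\kappa^2k^2}{40\sqrt n}.$$
The probability bound holds on average over $(\theta,O)$, and hence for some $(\theta,O)$. \qed

\subsection{Proof of Lemma~\ref{lem:body}}

Let $(v,w)$ be uniform on $\X_{\theta,O}$, and write $\xi=\langle\theta,v\rangle$ and $\zeta=P_{\theta^\perp}v$. Integrating over $w$ shows that $(\xi,\zeta)$ has density proportional to
$$\exp\big(-\psi(a|\xi|+\|\zeta\|_2^2)\big)\mathbf 1\{\xi^2+\|\zeta\|_2^2\leq16m\}.$$
We compare its conditional laws with Gaussian and exponential laws. Each comparison uses Lemma~\ref{lem:cube}(i) and the fact that a monotone likelihood ratio implies stochastic domination.

\paragraph{Step 1: The variance of $\zeta$.} Given $\xi$, the density of $\zeta$ is $e^{-\|\zeta\|_2^2/2}$ times a non-increasing function of $\|\zeta\|_2$. So $\E\|\zeta\|_2^2\leq m-1$, and $\Pb(\|\zeta\|_2^2\leq4m)\geq3/4$.

The density of $\xi$ is even and log-concave on $[-r,r]$, so $|\xi|\leq r/2$ with probability at least $1/2$. Given such a $\xi$, the variable $\|\zeta\|_2^2$ dominates $\chi^2_{m-1}/16$ conditioned to be at most $12m$. The mean of this last law is at least
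$$\frac1{16}\Big(\E\chi^2_{m-1}-\frac{\E(\chi^2_{m-1})^2}{192m}\Big)\geq\frac{m-1}{32}.$$
So for every $a$, the variance of $\zeta$ in each direction of $\theta^\perp$ lies in $[1/64,1]$.

\paragraph{Step 2: The tail of $\xi$.} Given $\zeta$, the variable $|\xi|$ is dominated by an exponential variable of rate $a/2$. So $\E\xi^2\leq8/a^2$. If $\|\zeta\|_2^2\leq4m$, then $|\xi|$ also dominates an exponential variable of rate $8a$ conditioned to be at most $3\sqrt m$. Since $16a\sqrt m\geq2$, we obtain for $0\leq t\leq\sqrt m$
\begin{equation}\label{eq:tail}
\Pb(\xi\geq t)\geq\frac38\big(e^{-8at}-e^{-24a\sqrt m}\big)\geq\frac14e^{-8at}.
\end{equation}
Take $t=\kappa r\leq k/512$. The right-hand side is then at least $e^{-k/2}/4\geq e^{-k}$. This proves (ii) for every $a\in[1/32,32]$.

\paragraph{Step 3: Choice of $a$.} For $a=1/32$, Equation~\eqref{eq:tail} with $t=4$ gives $\E\xi^2\geq8/e>1$. For $a=32$, we have $\E\xi^2\leq1/128$. By Step 1 and continuity, some $a$ satisfies $\E\xi^2=\E\|\zeta\|_2^2/(m-1)$.

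The body is invariant under $\xi\mapsto-\xi$, under orthogonal maps of $\zeta$, and under signed permutations of the coordinates of $Ow$. For this $a$, its barycenter is therefore $0$ and its covariance has the form $\mathrm{diag}(\alpha I_m,\beta I_D)$. Changing $(\theta,O)$ applies an orthogonal map to each block, which leaves this matrix unchanged. This proves (i). \qed

\subsection{Proof of Proposition~\ref{prop:cone}}

Let $\alpha=\sqrt{(d+2)/d}$. For a unit vector $\theta$, consider the cone with apex $d\alpha\theta$ whose base is the $(d-1)$-dimensional ball orthogonal to $\theta$, with center $-\alpha\theta$ and radius $\alpha\sqrt{d+1}\leq2\sqrt d$. Under the uniform law, the normalised height measured from the apex has density $ds^{d-1}$ on $[0,1]$, with mean $d/(d+1)$ and second moment $d/(d+2)$. It follows that the cone is isotropic. On it, let
$$f_\theta(x)=\frac12-\epsilon\min\Big(\frac{\langle\theta,x\rangle}d,\frac34\Big),\qquad\epsilon\leq\frac14.$$

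Suppose that $\langle u,\theta\rangle\geq6/\sqrt d$. Every point $x$ of the cone with $\langle\theta,x\rangle>d/2$ then satisfies $\langle u,x\rangle>3\sqrt d-2\sqrt d\geq1$. Such a point is neither in $\mathbb B_2(1)$ nor in the half-space that is kept. So the regret is at least $\epsilon/4$.

Now draw $\theta$ uniformly on the sphere. Let $\Pb_0$ be the law of the first phase when the observations are fair coin flips. Under $\Pb_0$, the vector $u$ is independent of $\theta$, so $\langle u,\theta\rangle\geq6/\sqrt d$ with probability at least an absolute constant $c_1>0$, for $d\geq C$. The queries lie in $\mathbb B_2(1)$, so the average over $\theta$ of $\KL(\Pb_0,\Pb_\theta)$ is at most $\frac{16}3N\epsilon^2/d^3$. Take $\epsilon=\frac{c_1}4\min(1,d^{3/2}/\sqrt N)$. By Pinsker's inequality, the event has probability at least $c_1/2$ under $\Pb_\theta$ for some $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}

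If $T=0$ or $\epsilon>1/2$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise $m,R,\ell,1/\epsilon,1/\eta$ and $1/\lambda$ are all bounded by fixed powers of $n$. Call a quantity \emph{negligible} if its absolute value or norm is at most $(2nd)^Ce^{-c\ell}$. Taking $C_0$ large makes it smaller than any prescribed negative power of $2nd$.

We study one run of $\Search$, with $A$ fixed in the event of Lemma~\ref{lem:embed}.

\paragraph{Step 1: Definition of a potential.} Let $Q=e^\ell P_{V^\perp}$, $p=\ell^2$ and $z=B^{-1}(u^*-\mu)$. Define
$$\Phi=\frac12\|z\|_2^2+\frac4\lambda\log\det(I+B^\top QB)+\frac{R^2}p\log\big(1+\tr((B^\top B)^p)\big).$$
The three terms are non-negative. The second measures the smoothing in the at most $2k$ directions of $V^\perp$, and the third prevents $B$ from growing. The initial value satisfies
\begin{equation}\label{eq:init}
\Phi_0\leq Ck^2\ell^4+16Rk\ell^2+R^2\log(1+m)/\ell^2\leq CR^2/\ell.
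\end{equation}
In Steps 2 to 4 we consider one iteration that starts with $\Phi\leq R^2$. We drop the index $t$, and expectations are conditional on the past. From $\Phi\leq R^2$ we get
$$\|z\|_2\leq\sqrt2R,\qquad BB^\top\preceq4I,\qquad\|\mu\|_2\leq4R.$$
We will prove that the new value $\Phi'$ of the potential satisfies
\begin{equation}\label{eq:drift}
\E\Phi'\leq\Phi-\eta\omega(\E y-q-3\epsilon)-\eta\epsilon.
\end{equation}

\paragraph{Step 2: Expansion of the potential.} We have $0\leq Y\leq6/\epsilon$, and so $p\|\Delta\|_{\mathrm{op}}\leq3\lambda\leq1$. We use $e^x\leq1+x+x^2$ and $|e^x-1|\leq2|x|$ on $[-1,1]$.

Write $v=\eta YG$. The new value of $z$ is $z'=e^{\Delta/2}(z+v)$, so
\begin{align*}
\|z'\|_2^2&=z^\top e^\Delta z+2\langle z,v\rangle+2\langle(e^\Delta-I)z,v\rangle+v^\top e^\Delta v\\
&\leq\|z\|_2^2+2\langle z,v\rangle+z^\top\Delta z+3\|\Delta z\|_2^2+5\|v\|_2^2.
\end{align*}

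Let $\tilde Q=B^\top QB$ and $\Pi=\tilde Q(I+\tilde Q)^{-1}$, so that $0\preceq\Pi\preceq I$ and $\tr(\Pi)\leq2k$. The new log-determinant equals $\log\det(I+\tilde Q^{1/2}e^{-\Delta}\tilde Q^{1/2})$. By concavity of $\log\det$, it exceeds the old one by at most
$$\tr\big(\Pi(e^{-\Delta}-I)\big)\leq-\tr(\Pi\Delta)+\tr(\Pi\Delta^2).$$

Let $N=B^\top B$ and $W=N^p/(1+\tr(N^p))$. The Lieb--Thirring trace inequality~\cite{lt} gives $\tr((e^{-\Delta/2}Ne^{-\Delta/2})^p)\leq\tr(N^pe^{-p\Delta})$. So the last logarithm in $\Phi$ increases by at most $-p\,\tr(W\Delta)+p^2\tr(W\Delta^2)$.

Altogether $\Phi'-\Phi\leq D_1+D_2$, where
\begin{align*}
D_1&=\eta Y\langle z,G\rangle+\frac12z^\top\Delta z-\frac4\lambda\tr(\Pi\Delta)-R^2\tr(W\Delta),\\
D_2&=\frac52\eta^2Y^2\|G\|_2^2+\tr(M\Delta^2),\qquad M=\frac32zz^\top+\frac4\lambda\Pi+pR^2W.
\end{align*}
Note that $M\succeq0$ and $\tr(M)\leq3R^2+8kR\ell+R^2\ell^2\leq2/\lambda^2$.

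\paragraph{Step 3: The first-order term.} Let $g(x)=h(\mu+Bx)$, which is convex and $(4/\epsilon)$-Lipschitz. Let $F$ and $H$ be as in Lemma~\ref{lem:smooth}, so that $\nabla F(0)=\E[g(G)G]$ and $H=\E[g(G)(GG^\top-I)]\succeq0$.

By (G1), $\E\|ABG\|_{\X}\leq C/\ell$. By (G2) and a Gaussian tail bound, we have $\|ABG\|_{\X}\leq1$ and $\|G\|_2^2\leq m\ell$ outside an event of negligible probability. When both hold, \eqref{eq:bisect} gives $s\leq\rho(\mu)+2\leq3/\omega$, so the indicator in $Y$ equals $1$. Moreover, $\E[sy+(s-1)/\epsilon\mid G]=h(U,s)$, which is within $2^{1-\ell}\|AU\|_2/\epsilon$ of $g(G)$ by Lemma~\ref{lem:ext}. Write $\pi=(s-1)/\epsilon$. Using Cauchy--Schwarz on the exceptional event, we obtain up to negligible errors
$$\E[YG]=\omega\nabla F(0),\qquad\E[Y(GG^\top-I)]=\omega H,\qquad F(0)=\E[sy+\pi]\geq\E y+\E\pi.$$
We have $\tr(WH)\geq0$ and $\lambda\|z\|_2\leq\sqrt2/\ell$. So by Lemma~\ref{lem:smooth}, again up to negligible errors,
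\begin{align*}
\E D_1&\leq\eta\omega\Big(\langle\nabla F(0),z\rangle+\frac\lambda4z^\top Hz-2\tr(\Pi H)\Big)\\
&\leq\eta\omega\big(\E h(u^*+B(I-\Pi)G)-F(0)\big).
\end{align*}
The covariance of $B(I-\Pi)G$ satisfies
$$B(I-\Pi)^2B^\top\preceq B(I+\tilde Q)^{-1}B^\top=\big((BB^\top)^{-1}+Q\big)^{-1}\preceq4P_V+e^{-\ell}I.$$
By (G1) and Lemmas~\ref{lem:embed} and~\ref{lem:ext}, it follows that $\E h(u^*+B(I-\Pi)G)\leq\E h(u^*+2P_VG)\leq q+\epsilon$, up to negligible errors. Hence, up to a negligible error,
\begin{equation}\label{eq:first}
\E D_1\leq\eta\omega(q+\epsilon-\E y-\E\pi).
\end{equation}

\paragraph{Step 4: The second-order term.} When $Y\neq0$, we have $(GG^\top-I)^2\preceq m\ell\,GG^\top+I$. For a fixed unit vector $x$, the event $\langle x,G\rangle^2>\ell$ has negligible probability. So $\E\Delta^2\preceq\frac12\eta^2\lambda^2m\ell^2\,\E[Y^2]\,I$, up to a negligible error.

When $Y\neq0$, we also have $\omega sy\leq3$ and $\omega\pi\leq3/\epsilon$. So $Y^2\leq18+6\omega\pi/\epsilon$. Up to a negligible error, this gives
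\begin{equation}\label{eq:second}
\E D_2\leq2\eta^2m\ell^2\,\E Y^2=\frac{2\eta\epsilon}\ell\E Y^2\leq\frac{\eta\epsilon}2+\frac{\eta\omega}2\E\pi.
\end{equation}
Finally, $\E s\geq\E\rho(U)\geq\rho(\mu)$ by convexity, and $\rho(\mu)$ differs negligibly from $1/\omega$. Since $\epsilon\leq1/2$, up to a negligible error,
$$\frac\omega2\E\pi\geq\frac{1-\omega}{2\epsilon}\geq2\epsilon(1-\omega).$$
Add~\eqref{eq:first} and~\eqref{eq:second}, and bound the sum of all negligible errors by $\eta\epsilon/2$. We get
$$\E\Phi'-\Phi\leq-\eta\omega(\E y-q-\epsilon)-2\eta\epsilon(1-\omega)+\eta\epsilon,$$
which is~\eqref{eq:drift}.

\paragraph{Step 5: Result of a single run of $\Search$.} Let $\Phi_t$ be the potential after $t$ iterations, and let $Z_t=\sum_{j\leq t}\omega_j(y_j-q-3\epsilon)$. Let $\tau$ be the first $t$ such that $\Phi_t>R^2$, or $Z_t\leq-5\sqrt T$, or $t=T$. By~\eqref{eq:drift}, the process
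$$\mathcal M_t=\Phi_t+\eta(Z_t+8\sqrt T)+\eta\epsilon t,$$
stopped at $\tau$, is a supermartingale. Its three terms are non-negative up to time $\tau$, since the increments of $Z$ are at least $-3$. By~\eqref{eq:init} and $8\eta\sqrt T\leq R$, we have $\mathcal M_0\leq R^2/10$.

If $Z_\tau>-5\sqrt T$, then $\Phi_\tau>R^2$ or $\tau=T$, and in both cases $\mathcal M_\tau\geq R^2$. By Markov's inequality, we therefore have $Z_\tau\leq-5\sqrt T$ with probability at least $9/10$. This means that $\mathcal I_\tau\leq q+3\epsilon$.

By Kolmogorov's maximal inequality, with probability at least $99/100$ we have $\sum_{j\leq t}\omega_j(f(x_j)-y_j)\leq5\sqrt T$ for all $t\leq T$. By convexity, the value of $f$ at the output is then at most $\mathcal I_{\hat t}\leq\mathcal I_\tau$. Including the event of Lemma~\ref{lem:embed}, one run returns a point with value at most $q+3\epsilon$ with probability at least $3/4$. Its output always lies in $\X$, by~\eqref{eq:bisect}.

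\paragraph{Step 6: Selection among the runs.} Some run succeeds with probability at least $1-4^{-J}\geq1-\delta/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all $J$ empirical means are accurate to $\sqrt{\log(4J/\delta)/(2T)}$. So with probability at least $1-\delta$,
$$f(\hat x)-q\leq3\epsilon+C\sqrt{J/T}.$$
Since $T\geq n/(8J\ell)$, we have $\epsilon\leq Ck\min(k,\sqrt d)\,\ell^{13/2}\sqrt{J/n}$. The theorem follows. \qed

\subsection{Proof of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $X'$ be uniform on $\mathcal S$. Its density is at most $e^k$ times the uniform density on $\X$. By Jensen's inequality and Proposition~\ref{prop:known}(ii) in the direction of $b$, we have $e^{c\|b\|_2}\leq2e^k$. So $\|b\|_2\leq Ck$.

Let $C_1$ be the constant of Proposition~\ref{prop:known}(iii), and define $s_0$ by $C_1\sqrt{2\pi es_0}=1/e$. Let $\Sigma$ be the covariance of $X'$. Let $\mathcal E_0$ be the span of its eigenvectors with eigenvalue below $s_0$, and $j=\dim\mathcal E_0$. The density of $P_{\mathcal E_0}X'$ is at most $e^kC_1^j$, so its entropy is at least $-k-j\log C_1$. Since Gaussians maximise entropy for a given covariance, this entropy is at most $\frac j2\log(2\pi es_0)$. Hence $j\leq k$.

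Take $\mathcal E=\mathcal E_0+\R b$. Then $s_0P_{\mathcal E^\perp}\preceq\Sigma$. By (G1) and Proposition~\ref{prop:known}(iv), applied to the closure of $\Sigma^{-1/2}(\mathcal S-b)$,
\[\E\|P_{\mathcal E^\perp}G\|_{\mathcal S-b}\leq s_0^{-1/2}\,\E\|\Sigma^{1/2}G\|_{\mathcal S-b}\leq C\log(2d).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Convolving $g$ with a narrow Gaussian and passing to the limit, we may assume that $g$ is smooth with bounded Hessian. Let $\varphi$ be the standard Gaussian density. Then
$$\nabla^2F(v)=\int\nabla^2g(x)\varphi(x-v)\,dx=\E[\nabla g(v+G)G^\top],$$
so $0\preceq\nabla^2F\preceq LI$ everywhere.

Let $\|v\|_2\leq\sqrt2/\ell$. The inequality $t\leq2+2^{1-\ell}t^\ell$, applied to $t=\varphi(x-v)/\varphi(x)$, gives
$$\varphi(x-v)\leq2\varphi(x)+2^{1-\ell}e\,\varphi(x-\ell v).$$
Write $\gamma=6L2^{-\ell}$. Integrating against $\nabla^2g\succeq0$ gives $\nabla^2F(v)\preceq2H+\gamma I$. Exchanging the roles of $0$ and $v$ gives $H\preceq2\nabla^2F(v)+\gamma I$.

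By convexity,
$$g(z+(I-\Pi)G)\geq g(\lambda z+G)+\langle\nabla g(\lambda z+G),(1-\lambda)z-\Pi G\rangle.$$
The expectation of the right-hand side is $F(\lambda z)+(1-\lambda)\langle\nabla F(\lambda z),z\rangle-\tr(\Pi\nabla^2F(\lambda z))$. By convexity of $F$ and the two Hessian comparisons on the segment $[0,\lambda z]$,
\begin{align*}
F(\lambda z)&\geq F(0)+\lambda\langle\nabla F(0),z\rangle,\\
\langle\nabla F(\lambda z),z\rangle&\geq\langle\nabla F(0),z\rangle+\tfrac\lambda2\big(z^\top Hz-\gamma\|z\|_2^2\big),\\
\tr(\Pi\nabla^2F(\lambda z))&\leq2\tr(\Pi H)+\gamma m.
\end{align*}
The result follows since $1-\lambda\geq1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
(i) By the Brunn--Minkowski inequality, $\log\mathcal V$ is concave. We have $\mathcal V(1)=2^D$, and $\mathcal V(1/4)\leq\vol(\mathbb B_2(\sqrt D/4))\leq(\sqrt{2\pi e}/4)^D$. So the slopes of $\log\mathcal V$ on $[1/8,1/4]$ are at least $\frac43D\log(8/\sqrt{2\pi e})\geq D/2$. They are at most $8D$ because $\mathcal V(s)/s^D$ is non-increasing.

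(ii) The vector $Ow$ has the law of $\|w\|_2G/\|G\|_2$. So the probability is at most
\[\Pb(\|G\|_2>2\sqrt D)+\Pb(|G_1|\leq16)^D\leq2e^{-cD}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Take $b$ and $\mathcal E$ from Lemma~\ref{lem:shape}. By (G2) and subadditivity of the gauge, the last claim follows from
\begin{equation}\label{eq:embed}
\|Au^*-b\|_{\mathcal S-b}\leq1/2,\qquad\E_G\|AP_VG\|_{\mathcal S-b}\leq C/\ell.
\end{equation}
If $m=d$, take $u^*=\ell^2b$ and $V=\mathcal E^\perp$. All the claims then follow from Lemma~\ref{lem:shape} and Proposition~\ref{prop:known}(iv).

Otherwise, $\Gamma_1=P_{\mathcal E}\Gamma$ and $\Gamma_2=P_{\mathcal E^\perp}\Gamma$ are independent. The smallest singular value of $\Gamma_1:\R^m\to\mathcal E$ is at least $1-\sqrt{2k/m}-t$ with probability at least $1-e^{-mt^2/2}$~\cite{ds}. So it is at least $1/2$ with probability at least $99/100$. Fix such a $\Gamma_1$. Let $u^*$ be the least-norm solution of $\Gamma_1u^*=\ell^2b$, and let $V=\ker\Gamma_1$. Then
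$$\|u^*\|_2\leq2\ell^2\|b\|_2,\qquad Au^*-b=\ell^{-2}\Gamma_2u^*,\qquad AP_V=\ell^{-2}\Gamma_2P_V.$$
For fixed $u$, the vector $\Gamma_2u$ is centered Gaussian with covariance $m^{-1}\|u\|_2^2P_{\mathcal E^\perp}$. Taking expectations over $\Gamma_2$ and $G$, Lemma~\ref{lem:shape} gives
$$\E\|Au^*-b\|_{\mathcal S-b}\leq\frac{C\ell\|b\|_2}{\sqrt m}\leq\frac C{\sqrt\ell},\qquad\E\|AP_VG\|_{\mathcal S-b}\leq\frac C\ell.$$
Without conditioning on $\Gamma_1$, we have in the same way $\E\|AG\|_{\X}\leq C/\ell$, and also $\E\|A\|_{\mathrm{op}}^2\leq d$. Apply Markov's inequality at level $1/100$ to each of these four bounds. This gives~\eqref{eq:embed} and the other claims with probability at least $95/100$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
The perspective function $\chi(u,s)=sf(Au/((1+\epsilon)s))$ is jointly convex on the set where $s>0$ and $(1+\epsilon)s\geq\|Au\|_{\X}$, and it takes values in $[0,s]$. Its slopes in $s$ are therefore at most $1$. At any $s\geq\rho(u)$, they are at least the slope of the chord from $s/(1+\epsilon)$ to $s$, which is at least $-1/\epsilon$.

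So $s\mapsto h(u,s)$ has slopes in $[0,2/\epsilon]$ on $[\rho(u),\infty)$, which gives the bound on $h(u,s)-h(u)$. It also shows that $h(u)=\min_{s\geq\rho(u)}h(u,s)$. This is a partial minimum of a convex function over a convex set, so it is convex.

If $Au\in\mathcal S$, then $\rho(u)=1$ and $h(u)\leq(q+\epsilon f(0))/(1+\epsilon)\leq q+\epsilon$. Finally, on the event of Lemma~\ref{lem:embed}, (G2) gives $\|Au\|_{\X}\leq\|u\|_2$. So $0\leq h(u)\leq1+2\|u\|_2/\epsilon$, and a convex function with this growth is $(2/\epsilon)$-Lipschitz.
\end{proof}

\end{document}
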